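# A Short Proof of the Bioucas-Dias–Figueiredo Theorem on Two-Step Iterative Shrinkage/Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**—The two-step iterative shrinkage/thresholding (TwIST) algorithm minimizes a least-squares term plus a convex regularizer. For an injective observation matrix $K$, the main theorem of Bioucas-Dias and Figueiredo writes the TwIST error as a switched linear system, bounds the spectral radii of the matrices involved, and establishes convergence for a range of parameters. Its original proof rests on non-smooth calculus. In this paper, we give a short proof in which an explicit matrix of rank at most one takes the place of that calculus. The proof applies to every convex, lower semi-continuous, proper regularizer on $\mathbb R^m$. Two parts of the original statement tacitly require the lower bound on the eigenvalues of $K^TK$ to be at most 1. We show that they can fail otherwise, and prove a form that agrees with the original under this condition and also covers the remaining case. A second short argument gives linear convergence, for injective $K$ and an explicit parameter range, without the original restriction $\|K\|_2<1$.

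**Key Words:** Inverse problems, convex optimization, iterative shrinkage/thresholding, two-step methods, proximal mappings, spectral radius.

## I. INTRODUCTION

### A. Problem Formulation

Deblurring, and many other linear inverse problems in imaging, are commonly addressed by minimizing

$$f(x)=\tfrac12\|y-Kx\|_2^2+\lambda\Phi(x),\qquad x\in\mathbb R^m. \tag{1}$$

Here, $y$ holds the observations, the matrix $K$ models their acquisition, $\Phi$ is a convex regularizer, and $\lambda\ge0$ is its weight. Typical regularizers, such as total variation and the $\ell^1$ norm, are not differentiable.

Iterative shrinkage/thresholding (IST) [6], [8] alternates a gradient step on the first term of (1) with a denoising step. TwIST [3] adds a dependence on the preceding iterate, governed by two parameters $\alpha$ and $\beta$. The subject of this paper is the result that supports the choice of these parameters, Theorem 4 of [3].

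### B. Previous Proofs and Related Work

The only proof of the whole theorem that we know of is the original one [3, Appendix C]. It linearizes the denoising function by Clarke's mean value theorem [5], and must then characterize the generalized Jacobians that arise. This is done for two families of regularizers. Positively homogeneous ones are reduced to projections, to which a theorem of Sun and Qi [16] applies. Powers of weighted $\ell^p$ norms are handled by differentiating the shrinkage function. The proof continues with eigenvalue bounds for matrix products [11] and a stability lemma for linear two-step methods [1]. Convergence is obtained in two separate cases, $\alpha=1$ and $\alpha<1$, the second by symmetrizing a $2m\times2m$ matrix.

Later work covers the one-step case $\alpha=1$ by other means. Condat, Kitahara, Contreras, and Hirabayashi [7] view IST as a proximal point method in the metric $I-K^TK$, and obtain convergence for $\|K\|_2\le1$ and $0<\beta<2$. Results for general smooth terms [2], [9] reach $\|K\|_2^2<4$, with suitable under-relaxation. These results do not address the spectral statements of the theorem.

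### C. Contributions

Our starting point is that the theorem never needs a derivative of the denoising function. It needs a symmetric matrix, with eigenvalues in $[0,1]$, that maps *one given* input increment to the corresponding output increment. Such a matrix can be written down explicitly. After that, all four parts follow from a bound on a single number. Table I compares the two proofs.

**TABLE I.** Steps of the original proof and their replacements.

| Step | Proof in [3] | This paper |
|---|---|---|
| Linearization | Non-smooth mean value theorem | One rank-one formula |
| Properties of the linearization | Generalized Jacobians, for two families of regularizers | Sum of two optimality conditions, for all regularizers |
| Location of eigenvalues | Results from [1], [11] | One matrix inequality and one factorization |
| Convergence | Two cases, block symmetrization | Triangle inequality |

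The ingredients are classical. The inequality behind the linearization is the firm nonexpansiveness of proximal mappings, due to Moreau [12]. The rank-one matrix is the secant term familiar from quasi-Newton updates [13]. The reduction to a scalar quadratic equation [1], [14] and the norm weighted by $I-K^TK$ both appear in [3]. What we contribute is the way these are combined, which removes the non-smooth analysis and the case distinctions.

Separately, we extend the convergence statement to injective matrices $K$ of arbitrary norm, with $\beta$ restricted accordingly.

### D. Summary of the Paper

Section II states the assumptions and the background facts used. Section III presents the theorem, the correction needed when the lower eigenvalue bound exceeds 1, and the extension. Section IV concludes. Appendix A contains the complete proof of the theorem, and Appendix B that of the extension.

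## II. REGULARIZERS AND DENOISING

As in [3], $\Phi:\mathbb R^m\to\,]-\infty,+\infty]$ is convex, lower semi-continuous, and proper. We write $g=\lambda\Phi$, with $g=0$ if $\lambda=0$.

Only one fact from convex analysis is needed (see, e.g., [15]). If $h$ is a quadratic function with positive definite Hessian, then $h+g$ has a unique minimizer $u$, the value $g(u)$ is finite, and

$$g(v)\ \ge\ g(u)-\nabla h(u)^T(v-u)\qquad\text{for all } v. \tag{2}$$

Inequality (2) is obtained by comparing the values of $h+g$ at $u$ and at $u+\tau(v-u)$, using the convexity of $g$, dividing by $\tau$, and letting $\tau\downarrow0$. In particular, the denoising function

$$\Psi_\lambda(z)=\arg\min_x\left\{\tfrac12\|x-z\|_2^2+g(x)\right\}$$

is well defined, and $f$ has a unique minimizer $\hat x$ whenever $K$ is injective.

From linear algebra, we use the spectral theorem and the fact that $XY$ and $YX$ have the same eigenvalues, for square matrices $X$ and $Y$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semi-definite. For positive definite $X$, we write $\|v\|_X=(v^TXv)^{1/2}$. The spectral radius is denoted by $\rho(\cdot)$.

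## III. TWO-STEP IST (TwIST)

### A. Definition and Notation

Let $\Gamma_\lambda(x)=\Psi_\lambda\big(x+K^T(y-Kx)\big)$. Given $\alpha,\beta>0$ and any $x_0$, TwIST sets $x_1=\Gamma_\lambda(x_0)$ and

$$x_{t+1}=(1-\alpha)x_{t-1}+(\alpha-\beta)x_t+\beta\,\Gamma_\lambda(x_t),\qquad t\ge1. \tag{3}$$

Throughout, the eigenvalues of $K^TK$ lie in $[\xi_1,\xi_m]$, with $\xi_1>0$. We put

$$\ell=\min(1,\xi_1),\quad L=\max(1,\xi_m),\quad \kappa=\frac{\ell}{L},\quad \hat\rho=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},\quad \bar\rho=\frac{1-\kappa}{1+\kappa}.$$

The errors are $e_t=x_t-\hat x$, and the stacked errors are $w_t=[e_{t+1}^T,\ e_t^T]^T$. With $U=I-K^TK$, define

$$S(B)=(\alpha-\beta)I+\beta BU,\qquad Q(B)=\begin{bmatrix}S(B)&(1-\alpha)I\\ I&0\end{bmatrix},$$

$$\mathcal Q=\{Q(B):\ B=B^T,\ 0\preceq B\preceq I\}.$$

This is exactly the matrix set constructed in [3, Appendix C].

### B. Convergence of TwIST

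*Theorem 1 (Theorem 4 of [3]; see Section III-C for $\xi_1>1$):* Under the assumptions of Sections II and III-A, the following statements hold.

**(i)** For every $t\ge0$, there is a matrix $Q_t\in\mathcal Q$, which may depend on $w_t$, such that $w_{t+1}=Q_tw_t$. If $0<\alpha<2$ and $0<\beta<2\alpha/L$, then $\rho(Q)<1$ for all $Q\in\mathcal Q$.

**(ii)** If $\alpha=1+\hat\rho^{\,2}$ and $\beta=2\alpha/(\ell+L)$, then $\rho(Q)=\hat\rho$ for all $Q\in\mathcal Q$.

**(iii)** If $\alpha=1$ and $\beta=2/(\ell+L)$, then $\rho(Q)\le\bar\rho<1$ for all $Q\in\mathcal Q$.

**(iv)** If $\xi_m<1$, $0<\alpha\le1$, and $0<\beta<2\alpha$, then $w_t\to0$.

The proof is given in Appendix A. It is organized around the number

$$\sigma=\max(\alpha-\beta\ell,\ \beta L-\alpha)\ \ge 0, \tag{4}$$

which bounds the moduli of the eigenvalues of every $S(B)$. Parts (i) and (iv) come from $\sigma<\alpha$, part (ii) from $\sigma=2\hat\rho$, and part (iii) from $\sigma=\bar\rho$.

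As pointed out in [3], bounds on the individual radii $\rho(Q_t)$ do not by themselves imply $w_t\to0$. In particular, part (ii) is not a convergence statement.

### C. The Case $\xi_1>1$

The statement in [3] has $\xi_1$ wherever we have $\ell$. This makes no difference in parts (i) and (iv). It also makes none in parts (ii) and (iii) if $\xi_1\le1$, as is the case under the normalization $\xi_m=1$ adopted in the experiments of [3].

If $\xi_1>1$, parts (ii) and (iii), as originally worded, can be false for every choice of matrix set. Take

$$m=1,\quad K=2,\quad y=0,\quad g(x)=3|x|,\quad \xi_1=\xi_m=4.$$

The original formulas then prescribe $\alpha=1$ and $\beta=1/4$, and assert that $\rho(Q_t)=0$. Here $\hat x=0$, and $\Gamma_\lambda(x)$ is the soft threshold of $-3x$ at level 3, which vanishes for $|x|\le1$. Starting from $x_0=-4/3$, we get $x_t=(3/4)^{t-1}$ for $t\ge1$. Hence $w_{t+1}=\frac34w_t\neq0$ for $t\ge1$, which forces $\rho(Q_t)\ge3/4$.

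Some modification is therefore unavoidable, and using $\ell$ in place of $\xi_1$ suffices.

### D. A Larger Range of Convergence

The hypothesis $\xi_m<1$ in part (iv) serves only to make $U$ positive definite, so that it defines a norm. A different norm removes this hypothesis.

*Theorem 2:* Under the assumptions of Sections II and III-A, suppose that $\sigma+|1-\alpha|<1$ or, equivalently, that

$$\beta\ell>2\max(0,\alpha-1)\qquad\text{and}\qquad \beta L<2\min(1,\alpha). \tag{5}$$

Then $r_*=\frac12\big(\sigma+\sqrt{\sigma^2+4|1-\alpha|}\big)<1$, and $\|e_t\|_2=O(r^t)$ for every $r\in\,]r_*,1[$.

For $\alpha\le1$, condition (5) is just $0<\beta<2\alpha/L$, the full range in Theorem 1 (i). For the parameters in Theorem 1 (iii), we have $r_*=\bar\rho$, so $\bar\rho$ bounds the asymptotic convergence factor of IST for any $\xi_m$.

The proof, in Appendix B, establishes a sector inequality of the kind used in [10], in a norm weighted by an affine function of $K^TK$. Other norms built from functions of a symmetric matrix were used for a related purpose by Centorrino *et al.* [4], in the study of continuous-time neural networks.

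## IV. CONCLUDING REMARKS

We have proved the main theorem on TwIST from the first-order optimality condition and elementary linear algebra. The regularizer enters through a single inequality, so no regularizer needs separate treatment. The same inequality gives linear convergence throughout the range (5).

Both theorems require an injective $K$. Neither asserts convergence for the parameters of Theorem 1 (ii), unless these happen to satisfy (5). Those parameters are Polyak's heavy-ball tuning [14], which is known to be able to cycle on non-quadratic problems [10].

## APPENDIX A: PROOF OF THEOREM 1

Subsection A.1 proves two propositions. The four parts of the theorem are deduced from them in Subsections A.2 to A.5.

### A.1. Preliminary Results

*Proposition 1:* Let $x\in\mathbb R^m$, $e=x-\hat x$, and $p=\Gamma_\lambda(x)-\hat x$. Then

$$\|p\|_2^2\le p^TUe, \tag{6}$$

and $p=BUe$ for some symmetric matrix $B$ with $0\preceq B\preceq I$.

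*Proof:* Let $z=x+K^T(y-Kx)$. Applying (2) to the minimizations that define $\Gamma_\lambda(x)=\Psi_\lambda(z)$ and $\hat x$ gives

$$g(\hat x)\ge g(\Gamma_\lambda(x))-\big(z-\Gamma_\lambda(x)\big)^Tp,$$

$$g(\Gamma_\lambda(x))\ge g(\hat x)+\big(K^T(y-K\hat x)\big)^Tp.$$

Since $z-\Gamma_\lambda(x)-K^T(y-K\hat x)=Ue-p$, the sum of these inequalities is (6).

If $p=0$, take $B=0$. Otherwise $p^TUe>0$, and we take

$$B=\frac{p\,p^T}{p^TUe}.$$

This matrix is symmetric and maps $Ue$ to $p$. Its only non-zero eigenvalue is $\|p\|_2^2/(p^TUe)$, which lies in $]0,1]$ by (6). ■

*Proposition 2:* Let $B$ be symmetric, with $0\preceq B\preceq I$. The eigenvalues of $S(B)$ are real and lie in $[-\sigma,\sigma]$. Each eigenvalue $\mu$ of $Q(B)$ satisfies

$$\mu^2-s\mu+(\alpha-1)=0\qquad\text{for some } s\in[-\sigma,\sigma]. \tag{7}$$

*Proof:* The matrix $BU$ has the same eigenvalues as the symmetric matrix $B^{1/2}UB^{1/2}$. Because $(1-L)I\preceq U\preceq(1-\ell)I$ and $1-L\le0\le1-\ell$,

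$$(1-L)I\preceq(1-L)B\preceq B^{1/2}UB^{1/2}\preceq(1-\ell)B\preceq(1-\ell)I.$$

The eigenvalues of $S(B)$ thus lie in $[\alpha-\beta L,\ \alpha-\beta\ell]\subseteq[-\sigma,\sigma]$.

An eigenvector of $Q(B)$ for $\mu$ has the form $[\mu v^T,\ v^T]^T$, where $v\ne0$ and $\mu S(B)v=(\mu^2+\alpha-1)v$. If $\mu\neq0$, then $v$ is an eigenvector of $S(B)$, and (7) holds with $s$ the corresponding eigenvalue. If $\mu=0$, then $\alpha=1$, and (7) holds with $s=0$. ■

### A.2. Proof of Theorem 1 (i)

Subtract $\hat x$ from (3), whose coefficients sum to 1. With $B_t$ the matrix given by Proposition 1 at $x_t$, we obtain

$$e_{t+1}=S(B_t)\,e_t+(1-\alpha)\,e_{t-1},\qquad t\ge1. \tag{8}$$

That is, $w_{t+1}=Q(B_{t+1})w_t$ for $t\ge0$.

Now let $0<\alpha<2$ and $0<\beta<2\alpha/L$, so that $\sigma<\alpha$. A non-real root of (7) has $|\mu|^2=\alpha-1<1$. A real root with $|\mu|\ge1$ would satisfy $\mu^2+\alpha-1=s\mu<\alpha|\mu|$, that is,

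$$(|\mu|-1)(|\mu|+1-\alpha)<0.$$

This is impossible, since both factors are non-negative. ■

### A.3. Proof of Theorem 1 (ii)

For $\beta=2\alpha/(\ell+L)$, definition (4) gives $\sigma=\alpha\bar\rho$. With $\alpha=1+\hat\rho^{\,2}=2(1+\kappa)/(1+\sqrt\kappa)^2$, this becomes $\sigma=2\hat\rho$. Equation (7) then reads $\mu^2-s\mu+\hat\rho^{\,2}=0$, with $s^2\le4\hat\rho^{\,2}$. Its roots are complex conjugates (possibly equal) with product $\hat\rho^{\,2}$, so $|\mu|=\hat\rho$. ■

### A.4. Proof of Theorem 1 (iii)

Here $\sigma=\alpha\bar\rho=\bar\rho$, and the roots of (7) are $0$ and $s$, with $|s|\le\bar\rho$. ■

### A.5. Proof of Theorem 1 (iv)

Since $\xi_m<1$, the matrix $U$ is positive definite and $L=1$, so $\sigma<\alpha$. The matrix $US(B_t)=(\alpha-\beta)U+\beta UB_tU$ is symmetric, which means that $S(B_t)$ is self-adjoint for the inner product $u^TUv$. By Proposition 2, its operator norm for $\|\cdot\|_U$ is at most $\sigma$. Hence (8) gives

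$$\|e_{t+1}\|_U\le\sigma\|e_t\|_U+(1-\alpha)\|e_{t-1}\|_U .$$

As $\sigma+1-\alpha<1$, there is an $r\in\,]0,1[$ with $\sigma r+1-\alpha\le r^2$. By induction,

$$\|e_t\|_U\le r^t\max\big(\|e_0\|_U,\ \|e_1\|_U/r\big)\to0.\qquad ■$$

## APPENDIX B: PROOF OF THEOREM 2

The equivalence with (5) follows from (4) and the identity $1-|1-\alpha|=\min(\alpha,2-\alpha)$. The number $r_*$ is the larger root of $r^2-\sigma r-|1-\alpha|$. This polynomial is non-positive at 0 and positive at 1, so $r_*<1$.

Fix $r\in\,]r_*,1[$. By continuity, we may choose $a\in\,]0,\ell[$ and $b>L$ such that $\sigma'=\max(\alpha-\beta a,\ \beta b-\alpha)$ satisfies $\sigma' r+|1-\alpha|\le r^2$. Since $a<1<b$, the following matrices are all positive definite:

$$F=bI-K^TK,\qquad G=K^TK-aI,\qquad W=(1-a)F+(b-1)G.$$

For $e$ and $p$ as in Proposition 1, put $u=(1-a)e-p$ and $v=(b-1)e+p$. Then $u+v=(b-a)e$, and

$$(b-a)\,p=(1-a)v-(b-1)u,\qquad (b-a)(Ue-p)=Fu-Gv.$$

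Taking the inner product of these two vectors and using (6),

$$0\le(b-a)^2\,p^T(Ue-p)=u^TWv-(b-1)\,u^TFu-(1-a)\,v^TGv.$$

Thus $u^TWv\ge0$, which implies $\|u-v\|_W\le\|u+v\|_W=(b-a)\|e\|_W$. Moreover,

$$(\alpha-\beta)e+\beta p=\Big(\alpha-\beta\,\frac{a+b}{2}\Big)e-\frac\beta2\,(u-v),$$

and therefore

$$\|(\alpha-\beta)e+\beta p\|_W\le\Big(\Big|\alpha-\beta\,\frac{a+b}2\Big|+\beta\,\frac{b-a}2\Big)\|e\|_W=\sigma'\|e\|_W .$$

Applying this at $x=x_t$ in (3) yields

$$\|e_{t+1}\|_W\le\sigma'\|e_t\|_W+|1-\alpha|\,\|e_{t-1}\|_W.$$

The induction of Subsection A.5 now gives $\|e_t\|_W=O(r^t)$, and $\|\cdot\|_W$ is equivalent to $\|\cdot\|_2$. ■
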